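# BOX CONSTRAINED VARIATIONAL INEQUALITIES WITH UNIFORM P-FUNCTIONS: A SQUARE-ROOT LOWER BOUND, AND A HYBRID NEWTON METHOD THAT APPROACHES IT UNDER HIGHER SMOOTHNESS OR SIGN STRUCTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations are needed to solve a box constrained variational inequality with a uniform P-function whose $p$th derivative is Lipschitz continuous. Let $K$ be the condition number of the problem in the maximum norm. On a bounded box, a hybrid Newton method with exactly solved Taylor subproblems of degree $p$ enters its phase of convergence of order $p+1$ after $O(K^{1/2+1/(2p)}\log K)$ iterations, in every dimension. For $p=1$ the bound improves to $O(\sqrt K\log K)$ if the mapping is a Z-function up to unknown sign changes, or if its Jacobian is diagonally dominant with margin equal to the modulus. Conversely, every method using local information needs $\sqrt K$ evaluations in the worst case, up to logarithms, even for infinitely smooth Z-functions up to sign changes. The method needs no problem constants, extends to unbounded boxes, and converges for smooth $P_0$-functions with a nonempty bounded solution set.

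**Key words:** Variational inequality problem, box constraints, P-function, Newton's method, global convergence, evaluation complexity, lower bound.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$, and let $X=\{x\mid l_i\le x_i\le u_i,\ i=1,\dots,n\}$ be a box with $-\infty\le l_i<u_i\le+\infty$. We consider the variational inequality problem (VIP) of finding $x^*\in X$ with

$$0\in F(x^*)+N_X(x^*),\tag{1}$$

where $N_X$ is the normal cone.

Josephy's Newton method [9] solves a linearization of (1) at each iteration. Peng and Fukushima [12] globalized it with the D-gap function, and Peng, Kanzow and Fukushima [13] analyzed the resulting method on boxes. Their main result [13, Theorem 3.6] gives global and quadratic convergence when $F$ is a uniform P-function with a locally Lipschitzian Jacobian. It does not say how long one must wait for the quadratic phase.

Later work weakened the assumptions. The regularized Newton methods of Sun [17] and Qi [15] handle $P_0$-functions with a nonempty bounded solution set, and they converge quadratically under a nonsingularity condition. Bonnans [1] developed the local theory of Josephy's method at semistable solutions.

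Some global rates are also known. Ueda and Yamashita [19] proved an $O(\log\epsilon^{-1})$ bound, with a problem-dependent constant, for a Levenberg–Marquardt method on complementarity problems with a uniform P-function. For equations with $\|F'(x)^{-1}\|\le1/\mu$, Polyak and Tremba [14] bound the number of damped Newton steps by a quantity proportional to $\mu^{-2}$. For monotone problems, the optimal complexity of methods of order $p$ was recently found to be $\epsilon^{-2/(3p-1)}$ [8, 20, 21]. Those arguments need monotonicity, which a P-function may lack.

To describe our results, suppose that $X$ lies in a cube of radius $\Delta$. Let $F$ have modulus $\mu$, and let its $p$th derivative have Lipschitz constant $(p+1)!\,L$, both in the maximum norm. Put

$$K=L(2\Delta)^p/\mu .$$

We prove the following.

- For every such uniform P-function, our method reaches its fast local phase in $O(K^{1/2+1/(2p)}\log K)$ iterations. This is sublinear in $K$ for every $p\ge2$.
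- With $p=1$, so that all subproblems are affine, $O(\sqrt K\log K)$ iterations suffice under either of the conditions (Z) and (D) of Section 3.
- No local method, deterministic or randomized, can improve on the exponent $1/2$, for any $p$ and even under (Z).

Thus the optimal exponent is exactly $1/2$ under (Z) with $p=1$, and for general uniform P-functions it tends to $1/2$ as $p\to\infty$. In the monotone theory the exponent tends to zero. We know of no earlier bound for nonmonotone uniform P-functions that is sublinear in $1/\mu$, and of no earlier square-root lower bound. For $p=1$ without (Z) or (D), our upper bound is only $O(K\log K)$.

The method differs from that of [13], but it retains the conclusions of the main theorem there under weaker assumptions. A $P_0$-function with a semistable solution suffices.

Several ingredients are borrowed. The search along a Newton path follows Ralph [16], and the regularization of $P_0$-functions follows [5]. Newton steps restricted to small cubes were used for convex minimization in [3]. The comparison principle for Z-functions is classical [11, 18]. The lower bound combines a chain construction, as in [2], with the hidden sign pattern of the LeadingOnes problem [4].

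Section 2 collects preliminary facts. Section 3 states the method and proves the upper bounds. Section 4 gives the lower bound, and Section 5 contains some remarks.

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the maximum norm or the norm it induces on multilinear maps, and $F'$ is the Jacobian. The mapping $F$ is a *$P_0$-function* if

$$\max_{i:\,x_i\ne y_i}(x_i-y_i)(F_i(x)-F_i(y))\ge0\qquad\forall\,x\ne y,$$

and a *P-function* if this inequality is strict. It is a *uniform P-function with modulus* $\mu>0$ if

$$\max_i\,(x_i-y_i)(F_i(x)-F_i(y))\ge\mu\|x-y\|^2\qquad\forall\,x,y.\tag{2}$$

For matrices this constant appears in [10]. A modulus for the Euclidean norm, as used in [13], is also a modulus in (2).

We use three standard facts. The Jacobians of a differentiable $P_0$-function are $P_0$-matrices [11]. A VIP with a continuous mapping on a bounded box is solvable [6]. A VIP with a continuous uniform P-function on any box has exactly one solution [6].

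For a box $B$ and $x\in B$, the set $F(x)+N_B(x)$ is a product of intervals. Let $r_B(x)$ be its element whose components have least absolute value, and write $r=r_X$. For continuous $F$, the function $\|r_B\|$ is lower semicontinuous and vanishes exactly at the solutions of the VIP on $B$.

If $v\in F(x)+N_B(x)$ and $v'\in F(x')+N_B(x')$, then

$$(x_i-x_i')(F_i(x)-F_i(x'))\le(x_i-x_i')(v_i-v_i'),\qquad i=1,\dots,n.\tag{3}$$

Hence, for a continuous P-function on a bounded box, the inclusion $v\in F(x)+N_B(x)$ has a unique solution. By compactness, this solution depends continuously on $v$. Under (2), inequality (3) gives

$$\mu\|x-x'\|\le\|v-v'\|.\tag{4}$$

A solution $x^*$ is *semistable* [1] if there is $c>0$ such that $\|x-x^*\|\le c\|r(x)\|$ for all $x\in X$ near $x^*$. By (4), this holds for uniform P-functions. It does not require nonsingularity, as $F(x)=(x_1+x_2,\,x_1+x_2)$ on $\mathbb R^2_+$ shows.

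**Lemma 2.1** *If $F$ is a continuously differentiable $P_0$-function and $\lambda>0$, then $G=F+\lambda I$ is a uniform P-function on every bounded box.*

**Proof** Otherwise there are convergent sequences $x^m\ne y^m$ with

$$\limsup_m\ \max_i\,(x^m_i-y^m_i)(G_i(x^m)-G_i(y^m))/\|x^m-y^m\|^2\le0 .$$

Distinct limits contradict the fact that $G$ is a P-function. A common limit $x$ yields a unit vector $z$ with $\max_i z_i(G'(x)z)_i\le0$. This is impossible, since $G'(x)$ is a P-matrix. □

The next lemma is a form of the known connectedness property of $P_0$ problems [7].

**Lemma 2.2** *Let $F$ be a continuous $P_0$-function and $B$ a bounded box. Any two points of $\{x\in B\mid\|r_B(x)\|<\epsilon\}$ are joined by a continuous path in this set.*

**Proof** Call the points $x$ and $y$, and fix $\lambda>0$. For $s\in[0,1]$, let $w(s)$ be the unique solution of

$$(1-s)\big(r_B(x)+\lambda x\big)+s\big(r_B(y)+\lambda y\big)\in F(w)+\lambda w+N_B(w).$$

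This is a continuous path from $x$ to $y$, and

$$\|r_B(w(s))\|\le\max\{\|r_B(x)\|,\|r_B(y)\|\}+\lambda\operatorname{diam}B.$$

It remains to take $\lambda$ small. □

## 3 A Hybrid Newton Method

Fix $p\ge1$, assume $F\in C^p$, and let $T_x$ be the Taylor polynomial of $F$ of degree $p$ at $x$. Given $x^0\in X$ and $\Delta>0$, put

$$B=\{x\in X\mid\|x-x^0\|\le\Delta\},\qquad \xi(x)=(x-x^0)/\Delta,$$

$$\omega(\delta)=\sup\{\|F(y)-T_x(y)\|\mid x,y\in B,\ \|y-x\|\le\delta\}.$$

Then $\omega(\delta)=o(\delta)$ as $\delta\to0$.

In place of the D-gap function we use the merit function

$$\psi(x)=\min\{t\ge0\mid\|v+t\xi(x)\|\le2t\ \text{ for some }v\in F(x)+N_B(x)\}.$$

The minimum is attained with $v=r_B(x)$ and equals $\max_i|v_i|/(2-\operatorname{sign}(v_i)\xi_i(x))$. In particular,

$$\psi(x)\le\|r_B(x)\|\le3\psi(x).\tag{5}$$

For $x\in B$, $t=\psi(x)$ and $\theta\in(0,1]$, let $z(x,\theta)$ be a solution nearest to $x$ of

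$$(1-\theta)\Big(r_B(x)-\frac t\Delta(z-x)\Big)\in T_x(z)+N_B(z).\tag{6}$$

It exists because the solution set is nonempty and compact. For $p=1$ and a uniform P-function, (6) is an affine VIP with a P-matrix, so its solution is unique. The choice $\theta=1$ then gives Josephy's step on $B$.

The method also carries an auxiliary point $y$, which moves by Newton steps within small cubes. Their radii form a fixed list made of *cycles* $\nu=1,2,\dots$. Cycle $\nu$ has *phases* $m=0,1,\dots,2\nu$, and phase $m$ repeats the radius $\delta_m=2^{1-m}\Delta$ exactly $2^\nu$ times.

**Algorithm.**

**Step 0:** Choose $x^0\in X$ and $\Delta_0>0$. Set $\rho:=\|r(x^0)\|$, $k:=0$, $j:=0$, $\Delta:=\Delta_0$ and $y:=x^0$.

**Step 1:** If $r(x^k)=0$, stop.

**Step 2:** While $B\ne X$, $\|x^k-x^0\|\ge\Delta/2$ and $\psi(x^k)\le\eta_j:=2^{-2^j}\rho$, do the following. Increase $j$ by one, double $\Delta$, update $B$ and $\psi$, set $y:=x^k$, and restart the list of radii.

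**Step 3:** Let $z^k:=z(x^k,\theta)$ for the largest $\theta\in\{1,\frac12,\frac14,\dots\}$ such that

$$\psi(z(x^k,\theta))\le(1-\theta/2)\,\psi(x^k).\tag{7}$$

**Step 4:** Take the next radius $\delta$ from the list. Replace $y$ by a solution $y^+$ of

$$0\in F(y)+F'(y)(y^+-y)+N_{B'}(y^+),\qquad B'=\{w\in B\mid\|w-y\|\le\delta\}.\tag{8}$$

**Step 5:** Let $x^{k+1}$ be whichever of $z^k$ and $y$ has the smaller value of $\psi$. Increase $k$ by one and return to Step 1.

The iterations with a common value of $j$ form a *stage*. Step 2 doubles $\Delta$ at most twice in a row. On leaving it we have $\psi(x^k)>0$, because $r_B=r$ at points with $\|x-x^0\|<\Delta$.

The following lemma drives the analysis. Its point is that a damped step has length proportional to $\mu^{-1/2}$, rather than $\mu^{-1}$.

**Lemma 3.1** *Let $x\in B$ and $t=\psi(x)>0$. Every solution $z$ of (6) satisfies*

$$\psi(z)\le(1-\theta)t+\omega(\|z-x\|).\tag{9}$$

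*Suppose further that one of the following holds:*

*(a) $\theta\le\frac12$, the mapping $F+\frac t{4\Delta}I$ has modulus $\mu$ on $B$, and $\delta=\frac72\theta\sqrt{t\Delta/\mu}$;*

*(b) $\theta=1$, the mapping $F$ has modulus $\mu$ on $B$, and $\delta=7t/(2\mu)$.*

*If $\omega(\delta)\le\theta t/2$, then $\|z(x,\theta)-x\|\le\delta$ and the test (7) is passed at $x$.*

**Proof** Put $e=F(z)-T_x(z)$. By (6), the vector

$$v=(1-\theta)\big(r_B(x)+t\xi(x)-t\xi(z)\big)+e$$

belongs to $F(z)+N_B(z)$. With $t'=(1-\theta)t+\|e\|$ we have

$$\|v+t'\xi(z)\|\le2(1-\theta)t+2\|e\|=2t'.$$

This proves (9).

For $w\in B$ with $\|w-x\|\le\delta$, let $\Phi(w)$ be the solution $z$ of

$$(1-\theta)\Big(r_B(x)-\frac t\Delta(z-x)\Big)+F(w)-T_x(w)\in F(z)+N_B(z).$$

In both cases $F+(1-\theta)(t/\Delta)I$ is a P-function on $B$, so $\Phi$ is well defined and continuous. Put $d=\Phi(w)-x$. From (3), (5) and $\omega(\delta)\le\theta t/2$ we get

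$$d_i\big(F_i(x+d)-F_i(x)\big)\le\tfrac72\theta t|d_i|-(1-\theta)\tfrac t\Delta d_i^2,\qquad i=1,\dots,n.$$

In case (a), this yields

$$\mu\|d\|^2\le\max_i\Big(\tfrac72\theta t|d_i|-\tfrac t{4\Delta}d_i^2\Big)\le\tfrac{49}4\theta^2t\Delta=\mu\delta^2 .$$

In case (b), it yields $\mu\|d\|\le7t/2$. Thus $\|d\|\le\delta$ in both cases, and $\Phi$ has a fixed point by Brouwer's theorem. That point solves (6), so the nearest solution also lies within $\delta$ of $x$. Now (9) implies (7). □

We first establish convergence.

**Theorem 3.2** *Let $F\in C^p$ be a $P_0$-function, and let the solution set $S$ of (1) be nonempty and bounded. Then the algorithm is well defined. If it does not stop, it has finitely many stages, $r(x^k)\to0$, and $\operatorname{dist}(x^k,S)\to0$.*

*If moreover some $x^*\in S$ is semistable, then $S=\{x^*\}$ and $x^k\to x^*$ Q-superlinearly. The Q-order is at least $p+1$ if the $p$th derivative of $F$ is locally Lipschitzian.*

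**Proof** Fix a stage and $\bar t>0$. By Lemma 2.1, $F+\frac{\bar t}{4\Delta}I$ has a modulus on $B$, and this modulus also serves for larger shifts. Since $\omega(\delta)=o(\delta)$, Lemma 3.1(a) provides $\bar\theta>0$ such that every $\theta\le\bar\theta$ passes (7) whenever $\psi(x^k)\ge\bar t$. Hence Step 3 terminates, and $\psi(x^k)\to0$ in an infinite stage.

Choose $R_0$ with $\|x-x^0\|<R_0$ on $S$. There is $\epsilon>0$ such that $\|r\|\ge\epsilon$ on the compact set $\Sigma=\{x\in X\mid\|x-x^0\|=R_0\}$. Suppose that Step 2 ends a stage with $\Delta\ge2R_0$ and $3\eta_j<\epsilon$. Lemma 2.2 then joins $x^k$ to a solution by a path on which $\|r_B\|<\epsilon$. This path meets $\Sigma$, where $r_B=r$, which is a contradiction. So there is a last stage.

In the last stage, either $B=X$ or $\|x^k-x^0\|<\Delta/2$ for all large $k$. Therefore $r(x^k)=r_B(x^k)\to0$ for large $k$, and all accumulation points lie in $S$.

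Now let $x^*$ be semistable with constant $c$. A second solution would be joined to $x^*$, inside a large bounded box, by paths with arbitrarily small residual. These paths would cross a fixed small sphere around $x^*$, contradicting semistability. Thus $S=\{x^*\}$, $x^k\to x^*$, and $B$ coincides with $X$ near $x^*$.

Let $k$ be large, and put $e_k=\|x^k-x^*\|$ and $Q=\{x\in X\mid\|x-x^*\|\le e_k\}$. Let $w$ solve the VIP for $T_{x^k}$ on $Q$. Then

$$\|r_Q(w)\|\le\omega(2e_k)<e_k/(2c).$$

At points of $Q$ at distance $e_k/2$ from $x^*$, we have $\|r_Q\|=\|r\|\ge e_k/(2c)$. Lemma 2.2 on $Q$ therefore shows that $\|w-x^*\|<e_k/2$. Consequently $w$ solves (6) with $\theta=1$, and $\|z(x^k,1)-x^k\|\le2e_k$.

By (9), $\psi(z(x^k,1))\le\omega(2e_k)=o(e_k)$, whereas $\psi(x^k)\ge e_k/(3c)$. So $\theta=1$ is accepted, and

$$e_{k+1}\le3c\,\psi(x^{k+1})\le3c\,\omega(2e_k).$$

Both rates follow. □

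We turn to complexity. In the next two lemmas, $F$ has modulus $\mu$ on $B$, and its $p$th derivative has Lipschitz constant $(p+1)!\,L>0$ on $B$. Thus $\omega(\delta)\le L\delta^{p+1}$. We write

$$K=\frac{L(2\Delta)^p}\mu,\qquad\gamma_p=\frac12+\frac1{2p},\qquad\tau=\frac{2\mu}7\Big(\frac\mu{7L}\Big)^{1/p}.$$

All constants implied by $O(\cdot)$ in this section are absolute.

**Lemma 3.3** *Unless the stage ends earlier, $\psi(x^k)\le\tau$ holds after $O\big((1+K^{\gamma_p})\log(2+K)\big)$ of its iterations. From then on, within the stage, $\theta=1$ is accepted and*

$$\frac{\psi(x^{k+1})}\tau\le\frac12\Big(\frac{\psi(x^k)}\tau\Big)^{p+1}.\tag{10}$$

*Each execution of Step 3 tries $O(\log(2+K))$ values of $\theta$.*

**Proof** Put $t=\psi(x^k)$. If $t\le\tau$, the number $\delta=7t/(2\mu)$ satisfies $L\delta^{p+1}=\frac t2(t/\tau)^p\le t/2$. Lemma 3.1(b) and (9) then give (10).

By (9), we always have

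$$\psi(z(x^k,1))\le L(2\Delta)^{p+1}=2K\mu\Delta.$$

If $t>4K\mu\Delta$, the full step is therefore accepted. In any case, $t\le4K\mu\Delta$ after the first iteration of the stage.

Suppose that $t\le4K\mu\Delta$. The number $\delta$ in Lemma 3.1(a) is then at most $2\Delta\cdot\frac72\theta\sqrt K$. Hence

$$L\delta^{p+1}=L\delta^{p-1}\cdot\frac{49\theta^2t\Delta}{4\mu}\le\frac t2\Big(\frac72\theta\sqrt K\Big)^{p+1}.$$

The right-hand side is at most $\theta t/2$ whenever

$$\theta\le\bar\theta:=\min\{\tfrac12,\ (13K)^{-\gamma_p}\}.$$

So the accepted $\theta$ is at least $\bar\theta/2$, which bounds the number of trials, and

$$\psi(x^{k+1})\le(1-\bar\theta/4)\,\psi(x^k).$$

Since $4K\mu\Delta/\tau=(7K)^{1+1/p}$, at most $2+(8/\bar\theta)\max\{0,\ln(7K)\}$ iterations are needed to reach $\tau$. □

The auxiliary point is useful under either of the following conditions.

**(Z)** There is $\sigma\in\{-1,1\}^n$ such that $\sigma_i\sigma_j\,\partial_jF_i(x)\le0$ for all $i\ne j$ and all $x$.

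**(D)** $\partial_iF_i(x)-\sum_{j\ne i}|\partial_jF_i(x)|\ge\mu$ for all $i$ and all $x$.

Condition (Z) says that $F$ is a Z-function after sign changes. The algorithm is not told $\sigma$.

**Lemma 3.4** *Let $p=1$, and let (Z) or (D) hold on $B$. Unless the stage ends earlier, $\psi(x^k)\le\tau$ holds after $O\big((1+\sqrt K)\log(2+K)\big)$ of its iterations.*

**Proof** Let $\bar x$ solve the VIP on $B$, and put $s_m=L\delta_m^2$. Consider the first cycle $\nu$ with $N:=2^\nu\ge4\sqrt K$. We claim that in each of its phases $m\ge1$,

$$\|y-\bar x\|\le12s_m/\mu\ \text{ throughout},\qquad\|y-\bar x\|\le3s_m/\mu\ \text{ at the end}.\tag{11}$$

*Case (Z).* Sign changes of the coordinates preserve the assumptions and the steps (8), so we may assume $\sigma=(1,\dots,1)$. Let $\mathbf 1$ be the vector of ones. For $s>0$, define $a(s),b(s)\in B$ by

$$-s\big(2\cdot\mathbf 1+\xi(a)\big)\in F(a)+N_B(a),\qquad s\big(2\cdot\mathbf 1-\xi(b)\big)\in F(b)+N_B(b).$$

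Both points are unique, and by (4) both lie within $3s/\mu$ of $\bar x$. For $0<s'<s$ and $d=a(s')-a(s)$, (2) and (3) give

$$\mu\|d\|^2\le\max_i\Big(3(s-s')|d_i|-\frac{s'}\Delta d_i^2\Big)\le\frac{9(s-s')^2\Delta}{4s'}.\tag{12}$$

The same estimate holds for $b$.

Next we show that a step (8) has the property

$$s\ge L\delta^2\ \text{ and }\ a(s)\le y+\delta\mathbf 1\quad\Longrightarrow\quad a(s)\le y^+ .\tag{13}$$

Write $a=a(s)$, let $w=\min\{a,y^+\}$ componentwise, and consider an index $i$ with $y_i^+<a_i$. Then $y_i^+$ is below its upper bound in $B'$, so (8) gives $F_i(y^+)\ge-L\delta^2$. Also, $a_i$ is above its lower bound in $B$, so $F_i(a)\le-s$. Since $w\le y^+$ and $w_i=y_i^+$, condition (Z) yields

$$F_i(w)\ge F_i(y^+)\ge F_i(a).$$

For all other indices, $w_i=a_i$. Hence $(a_i-w_i)(F_i(a)-F_i(w))\le0$ for every $i$, and (2) forces $w=a$. This proves (13). Symmetrically, $s\ge L\delta^2$ and $b(s)\ge y-\delta\mathbf 1$ imply $b(s)\ge y^+$.

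Because $\delta_0=2\Delta$, phase 0 ends with $a(s_0)\le y\le b(s_0)$. In phase $m\ge1$, lower $s$ from $s_{m-1}=4s_m$ to $s_m$ in $N$ equal decrements. By (12), each decrement moves $a$ and $b$ by at most

$$\frac9{2N}\sqrt{\frac{s_m\Delta}\mu}=\frac9{2N}\sqrt{\frac K2}\;\delta_m\le\delta_m .$$

By (13) and its counterpart for $b$, the relation $a(s)\le y\le b(s)$ persists from step to step. This proves (11).

*Case (D).* We show that

$$\|y^+-\bar x\|\le\max\{\|y-\bar x\|-\delta,\ L\delta^2/\mu\}.\tag{14}$$

Suppose that the left side is positive and exceeds the first term. Let it be attained at index $i$, and assume $y_i^+>\bar x_i$, the other sign being symmetric. Then $y_i^+$ is above its lower bound in $B'$, so $F_i(y^+)\le L\delta^2$. Moreover $F_i(\bar x)\ge0$. Integrating (D) along the segment from $\bar x$ to $y^+$ gives

$$\mu\|y^+-\bar x\|\le F_i(y^+)-F_i(\bar x)\le L\delta^2,$$

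which proves (14).

Phase 0 therefore ends at distance at most $s_0/\mu$ from $\bar x$. Inductively, phase $m$ starts at distance at most

$$\min\{2\Delta,\ 4s_m/\mu\}\le\sqrt{8\Delta s_m/\mu}=2\sqrt K\,\delta_m\le N\delta_m .$$

By (14), it stays within $4s_m/\mu$ and ends within $s_m/\mu$. So (11) holds again.

*Conclusion.* In the last phase, $2^m=N^2\ge16K$. By (11), the last step of the cycle has length at most

$$15s_m/\mu=15K2^{-m}\delta_m<\delta_m.$$

The cube constraint in (8) is thus inactive, and

$$\psi(y^+)\le\|r_B(y^+)\|\le L\delta_m^2\le\frac{\mu^2}{256L}<\tau .$$

Step 5 passes this bound on to $x^{k+1}$. The first $\nu$ cycles contain at most $(2\nu+1)2^{\nu+1}$ steps, and $2^\nu\le2+8\sqrt K$. □

We can now state the main result for an arbitrary box.

**Theorem 3.5** *Let $F$ be a uniform P-function with modulus $\mu$ and a locally Lipschitzian $p$th derivative, and let $x^*\ne x^0$ solve (1). Put*

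$$R=\max\Big\{\Delta_0,\ 8\|x^0-x^*\|,\ 2\Delta_0\log_2\frac{12\rho}{\mu\Delta_0}\Big\},\qquad J=\log_2\frac R{\Delta_0}.$$

*If $X$ lies within distance $\Delta_0$ of $x^0$, take $R=\Delta_0$ instead. Let $(p+1)!\,L>0$ be a Lipschitz constant of the $p$th derivative on $X_R=\{x\in X\mid\|x-x^0\|\le R\}$, and put $K=L(2R)^p/\mu$.*

*Then the algorithm stops at $x^*$ or converges to it with Q-order at least $p+1$. For $0<\epsilon\le\rho$, it produces an iterate with $\mu\|x^k-x^*\|\le\|r(x^k)\|\le\epsilon$ within*

$$O\Big(K^{\gamma}\log(2+K)+(J+1)\big[\log(2+K)+J+\log\log(4+\tau/\epsilon)\big]\Big)$$

*iterations, where $\gamma=\frac12+\frac1{2p}$. If $p=1$ and (Z) or (D) holds on $X_R$, the same bound holds with $\gamma=\frac12$.*

*Each iteration evaluates derivatives at two points and $F$ at $O(\log(2+K))$ points.*

**Proof** Convergence follows from Theorem 3.2 and (4).

We show that $\Delta\le R$ throughout. If $B=X$ initially, $\Delta$ never changes. Otherwise, suppose that Step 2 doubles $\Delta=2^j\Delta_0$. If $\Delta<4\|x^0-x^*\|$, the new radius is less than $R$. If not, $x^*$ solves the VIP on $B$ and $\|x^k-x^*\|\ge\Delta/4$. Then (4) and (5) give

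$$\mu\Delta_0/4\le3\cdot2^{-2^j}\rho,$$

so that $2^j\le\log_2(12\rho/(\mu\Delta_0))$. The new radius is again at most $R$. Hence $j\le J$.

Once $\psi(x^k)\le\min\{\eta_j,\epsilon/3\}$, either Step 2 ends the stage, or $r(x^k)=r_B(x^k)$ and the required accuracy has been reached. By (10), $m$ iterations reduce $\psi$ from $\tau$ to at most $2^{1-2^m}\tau$. So the passage from $\tau$ to this threshold takes $O(1+j+\log\log(4+\tau/\epsilon))$ iterations.

Lemmas 3.3 and 3.4 bound the number of iterations needed to reach $\tau$ in each stage. The condition numbers of the stages are at most $K$ and at least double from one stage to the next. These bounds therefore sum to $O((K^\gamma+J+1)\log(2+K))$. □

**Remark 3.6** For $p\ge2$, (6) is a polynomial VIP, and its cost is not counted. A step of the guaranteed size, however, only requires solving a uniform P-problem.

Indeed, let $t\le4K\mu\Delta$ and $\theta=\bar\theta/2$ in the proof of Lemma 3.3, with $\delta$ as in Lemma 3.1(a). The inequality verified there for $\bar\theta$ reads $L(2\delta)^p\le\frac17\sqrt{t\mu/\Delta}$. On the part of $B$ within distance $\delta$ of $x$, the mapping $F-T_x$ therefore has Lipschitz constant

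$$\ell=(p+1)L\delta^p\le\tfrac17\sqrt{t\mu/\Delta}.$$

Since

$$\mu\|d\|^2-\ell\|d\|\,|d_i|+\frac t{2\Delta}d_i^2\ge\frac\mu2\|d\|^2,$$

the mapping $T_x+(1-\theta)(t/\Delta)I$ has modulus $\mu/2$ there. If $\mu$ and $L$ are known, the version $p=1$ of the algorithm can thus compute this step to any accuracy, without evaluating $F$ again.

## 4 A Lower Bound

A *local method* chooses points adaptively and may use randomization. At each chosen point it receives the germ of $F$, and hence all derivatives. We count these evaluations.

**Theorem 4.1** *Let $n\ge1$, $\Delta=2\ln(3n)$ and $X=[-\Delta,\Delta]^n$. There are $C^\infty$ mappings $F^\sigma$, $\sigma\in\{-1,1\}^n$, with the following properties.*

*(a) $F^\sigma$ satisfies (Z). It is a uniform P-function with modulus $1/(169n^2)$, even for the Euclidean norm.*

*(b) For every $p\ge1$, its condition number is at most $C_p\,n^2\ln^{p+1}(3n)$, where $C_p\ge2$ depends only on $p$.*

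*(c) Suppose that a local method uses at most $N$ evaluations and, for every $\sigma$, returns with probability at least $1/2$ a point within distance $1$ of the solution. Then $N\ge n/4-1$.*

**Proof** Fix a convex $C^\infty$ function $\phi$ with $\phi=0$ on $(-\infty,0]$ and $\phi'=1$ on $[1,\infty)$. Then $t-1\le\phi(t)\le\max\{t,0\}$. The function $\chi=1-\phi'$ is nonincreasing, equals $1$ on $(-\infty,0]$, and vanishes on $[1,\infty)$. For $y\in\mathbb R^n$, define

$$c_1=\frac1{3n},\qquad c_{j+1}=c_j+e^{-y_j},\qquad g_j=\phi(-2\ln c_j),\qquad G_j(y)=y_j-g_j\,\chi(y_j-g_j).$$

Set $F_j^\sigma(x)=\sigma_jG_j(\sigma_1x_1,\dots,\sigma_nx_n)$.

*Proof of (a).* The quantity $g_j$ depends only on $y_1,\dots,y_{j-1}$, is nondecreasing in them, and lies in $[0,\Delta]$. For a direction $z$, let a dot denote the derivative along $z$. Then

$$(G'(y)z)_j=\alpha_jz_j-\beta_j\dot g_j,\qquad\alpha_j=1-g_j\chi',\qquad\beta_j=\chi-g_j\chi',$$

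with $\chi$ and $\chi'$ evaluated at $y_j-g_j$. We have $\alpha_j\ge1$ and $0\le\beta_j\le\alpha_j$. This proves (Z).

We claim that, for $\kappa\ge0$,

$$z_j(G'(y)z)_j\le\kappa^2\ \ \forall j\quad\Longrightarrow\quad\|z\|_2\le13n\kappa.\tag{15}$$

Put $q_j=|\dot c_j|/c_j$ and $I=\{j\mid c_j<1,\ y_j<g_j+1\}$. We have $|\dot g_j|\le2q_j$, and $\beta_j\dot g_j=0$ for $j\notin I$. The hypothesis of (15) therefore gives

$$|z_j|\le\kappa+2q_j\quad(j\in I),\qquad|z_j|\le\kappa\quad(j\notin I).$$

Let $h_j=e^{-y_j}/c_j$, so that $c_{j+1}=(1+h_j)c_j$. From $\dot c_{j+1}=\dot c_j-e^{-y_j}z_j$ we obtain

$$\kappa+q_{j+1}\le\kappa+\frac{q_j+h_j(\kappa+2q_j)}{1+h_j}=\frac{1+2h_j}{1+h_j}(\kappa+q_j)\le(1+h_j)(\kappa+q_j).$$

As $q_1=0$, it follows that $q_j\le\kappa c_j/c_1=3n\kappa c_j$.

For $j\in I$ we have $y_j<1-2\ln c_j$, that is, $c_j^2<e\,(c_{j+1}-c_j)$. Sum this over all indices of $I$ except the largest, whose term $c_j^2$ is less than $1$. This gives $\sum_{j\in I}c_j^2<e+1<4$. Hence $\|z\|_2\le\kappa\sqrt n+12n\kappa$, which proves (15).

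To pass from (15) to the uniform P-property, take $y,y'$ and put $d=y'-y$ and $f=G(y')-G(y)$. By continuity we may assume that all $d_j\ne0$. Let

$$\kappa^2=\max\{0,\ \max_jd_jf_j\},\qquad\lambda_j=|f_j/d_j|.$$

The mapping $H=G+\operatorname{diag}(\lambda)$ is triangular with diagonal derivatives at least $1$, so it is a diffeomorphism of $\mathbb R^n$. The path

$$s\mapsto H^{-1}\big((1-s)H(y)+sH(y')\big),\qquad 0\le s\le1,$$

joins $y$ to $y'$. Its velocity $z$ satisfies $(G'z)_j=f_j+\lambda_jd_j-\lambda_jz_j$.

If $d_jf_j\le0$, then $f_j+\lambda_jd_j=0$, and so $z_j(G'z)_j\le0$. Otherwise,

$$z_j(G'z)_j=2f_jz_j-\lambda_jz_j^2\le d_jf_j.$$

By (15), $\|d\|_2\le13n\kappa$. Thus $\max_jd_jf_j\ge\|d\|_2^2/(169n^2)$. Sign changes preserve this inequality.

*Proof of (b).* Up to sign, the derivative of order $m$ of $\ln c_j$ in directions $z^1,\dots,z^m$ is a joint cumulant of random variables bounded by $\|z^1\|,\dots,\|z^m\|$. The probabilities are proportional to the summands of $c_j$. The norm of this derivative is therefore bounded by a constant depending only on $m$.

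As a function of the two variables $y_j$ and $-2\ln c_j\le\Delta$, the component $G_j$ has all partial derivatives of orders $1,\dots,p+1$ bounded by $O_p(\Delta)$. The chain rule gives $L=O_p(\Delta)$. Together with (a), this proves (b).

*Proof of (c).* The recursion $y_j^*=g_j$ defines a zero $y^*\in X$ of $G$. Along it, $e^{-y_j^*}\le e\,c_j^2$, so $1/c_{j+1}\ge1/c_j-e$. Hence $1/c_j\ge3$ for $j\le n$, and

$$y_j^*\ge2\ln3-1>1.$$

The solution of (1) is $x_j^*=\sigma_jy_j^*$. A successful output $x$ must therefore satisfy $\sigma_jx_j>0$ for all $j$.

If $\sigma_jx_j\le0$, then $c_i>1$ near $x$ for every $i>j$, so $F_i^\sigma$ equals the $i$th coordinate near $x$. The germ of $F^\sigma$ at $x$ thus depends only on $\sigma_1,\dots,\sigma_j$.

Now choose $\sigma$ uniformly at random. At each query $x$, disclose the still undisclosed signs in increasing order of index, until one with $\sigma_jx_j\le0$ appears or none is left. The disclosed signs determine the answer. Given the history, the undisclosed signs remain independent and uniform. Each query therefore discloses at most two signs in expectation.

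Treat the output as one more query. Success then requires that all $n$ signs have been disclosed. By Markov's inequality, this has probability at most $2(N+1)/n$. □

Let $E_p(K)$ be the least number of evaluations with which a local method finds, with probability at least $1/2$, a point within $\Delta/K$ of the solution. Here the worst case is taken over all dimensions, all cubes $X$ of radius $\Delta$, and all uniform P-functions with $L(2\Delta)^p/\mu\le K$. Let $E_1^Z(K)$ be the same quantity for $p=1$ under (Z).

**Corollary 4.2** *For each $p\ge1$ there are constants $c,C>0$ such that, for all large $K$,*

$$\frac{c\sqrt K}{\log^{(p+1)/2}K}\le E_p(K)\le C\,K^{\frac12+\frac1{2p}}\log^2K,\qquad\frac{c\sqrt K}{\log K}\le E_1^Z(K)\le C\sqrt K\log^2K .$$

**Proof** For the lower bounds, apply Theorem 4.1 with the largest $n$ such that $C_pn^2\ln^{p+1}(3n)\le K$, and note that $\Delta/K\le1$.

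For the upper bounds, increase $L$ so that $L(2\Delta)^p/\mu=K$, and start the algorithm at the center of $X$ with $\Delta_0=\Delta$. There is then a single stage. By (4) and (5), it suffices to reach $\psi\le\mu\Delta/(3K)$, and this number is at least $\tau/(3K)$. Lemmas 3.3 and 3.4 give the stated counts. □

## 5 Concluding Remarks

We have complemented the global and quadratic convergence theorem of [13] by dimension-free bounds on the work that precedes the fast phase. For uniform P-functions that are Z-functions up to sign changes, Jacobians and affine subproblems attain the optimal order $\sqrt K$, up to logarithms. For general uniform P-functions, derivatives of order $p$ bring the exponent within $1/(2p)$ of optimal.

The exact exponent for general uniform P-functions and fixed $p$ remains undetermined. For $p=1$ our results place it between $1/2$ and $1$. We also make no optimality claim under (D). All bounds count evaluations rather than arithmetic operations, and the method has not been tested numerically.

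## References

[1] J.F. Bonnans, "Local analysis of Newton-type methods for variational inequalities and nonlinear programming", *Applied Mathematics and Optimization* 29 (1994), 161–186.

[2] Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, "Lower bounds for finding stationary points I", *Mathematical Programming* 184 (2020), 71–120.

[3] M.B. Cohen, A. Mądry, D. Tsipras and A. Vladu, "Matrix scaling and balancing via box constrained Newton's method and interior point methods", *Proceedings of FOCS* (2017), 902–913.

[4] S. Droste, T. Jansen and I. Wegener, "Upper and lower bounds for randomized search heuristics in black-box optimization", *Theory of Computing Systems* 39 (2006), 525–544.

[5] F. Facchinei and C. Kanzow, "Beyond monotonicity in regularization methods for nonlinear complementarity problems", *SIAM Journal on Control and Optimization* 37 (1999), 1150–1161.

[6] F. Facchinei and J.S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

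[7] M.S. Gowda and R. Sznajder, "Weak univalence and connectedness of inverse images of continuous functions", *Mathematics of Operations Research* 24 (1999), 255–261.

[8] R. Jiang and T. Yoon, "Anchored extra-proximal methods: Optimal higher-order methods for monotone inclusion problems", arXiv:2609.30212, 2026.

[9] N.H. Josephy, "Newton's method for generalized equations", Technical Report 1965, Mathematics Research Center, University of Wisconsin, Madison, 1979.

[10] R. Mathias and J.S. Pang, "Error bounds for the linear complementarity problem with a P-matrix", *Linear Algebra and Its Applications* 132 (1990), 123–136.

[11] J.J. Moré and W.C. Rheinboldt, "On P- and S-functions and related classes of n-dimensional nonlinear mappings", *Linear Algebra and Its Applications* 6 (1973), 45–68.

[12] J.M. Peng and M. Fukushima, "A hybrid Newton method for solving the variational inequality problem via the D-gap function", *Mathematical Programming* 86 (1999), 367–386.

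[13] J.M. Peng, C. Kanzow and M. Fukushima, "A hybrid Newton method for solving box constrained variational inequality problems via the D-gap function", Preprint, December 1997.

[14] B. Polyak and A. Tremba, "Solving underdetermined nonlinear equations by Newton-like method", arXiv:1703.07810, 2017.

[15] H.D. Qi, "A regularized smoothing Newton method for box constrained variational inequality problems with $P_0$-functions", *SIAM Journal on Optimization* 10 (2000), 315–330.

[16] D. Ralph, "Global convergence of damped Newton's method for nonsmooth equations via the path search", *Mathematics of Operations Research* 19 (1994), 352–389.

[17] D. Sun, "A regularization Newton method for solving nonlinear complementarity problems", *Applied Mathematics and Optimization* 40 (1999), 315–339.

[18] A. Tamir, "Minimality and complementarity properties associated with Z-functions and M-functions", *Mathematical Programming* 7 (1974), 17–31.

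[19] K. Ueda and N. Yamashita, "Global complexity bound analysis of the Levenberg–Marquardt method for nonsmooth equations and its application to the nonlinear complementarity problem", *Journal of Optimization Theory and Applications* 152 (2012), 450–467.

[20] H. Zhang, W. Wu, C. Zhang, C. Fang, H. Li and Z. Lin, "Matching higher-order oracle complexity for smooth monotone variational inequalities", arXiv:2609.13462, 2026.

[21] X. Zhang, L. Chen, L. Pan, C. Liu, J. Yang and J. Zhang, "Optimal high-order methods for solving monotone variational inequalities", arXiv:2609.23557, 2026.
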